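# Finite Diversity: The Price of Finitely Many Precisifications in Standpoint EL with Rigid Roles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standpoint EL interprets each standpoint as a set of precisifications, and nothing is lost by assuming these sets to be finite. We ask what this assumption does once roles may be rigid. Satisfiability over arbitrary models is then PSpace-complete, but satisfiability with finitely many precisifications is 2ExpTime-complete, already with a single role and a single standpoint. Finite reasoning is thus unconditionally harder than unrestricted reasoning. If finitely many precisifications suffice, then triply exponentially many do, and triply exponentially many can be necessary. Both upper bounds for the finite case survive the addition of negation, inverse roles, nominals and empty standpoints. Without these additions, finite satisfiability takes polynomial time in the data for every fixed ontology.

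## 1 Introduction

Large ontologies serve communities that do not agree on the meaning of every term. *Standpoint EL* [Gómez Álvarez, Rudolph and Strass, 2023] addresses this by extending the description logic (DL) EL with operators □ₛ and ◇ₛ. These quantify over the *precisifications* of a standpoint s, the fully precise readings of the vocabulary that s admits. The logic has PTime reasoning. Its authors also show that nominals make satisfiability ExpTime-hard, and that *rigid* roles, on which all precisifications agree, make it coNP-hard.

The semantics does not say how many precisifications a standpoint has. If they are the possible sharpenings of a vague term, there may be infinitely many. If they are the readings adopted by the members of a community, their number is unknown but finite. In Standpoint EL the choice is immaterial, since its tableau algorithm yields finite models. With a rigid role, it matters.

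**Example 1 (Tumour Regions).** All parties agree on the role HasPart. Every region of a tumour has a smaller region as a part. Each region is conceivably the core of the tumour, but a core has no core strictly inside it:

- Region(a), Region ⊑ ∃HasPart.□∗Region, Region ⊑ ◇∗Core,
- ∃HasPart.Core ⊑ Outer, ∃HasPart.Outer ⊑ Outer, Core ⊓ Outer ⊑ ⊥.

An infinite chain of regions is a model, with the j-th precisification taking the j-th region as the core. In any model, two positions along such a chain need different precisifications. Hence finitely many do not suffice.

We ask *how hard it is to decide whether finitely many precisifications suffice, and how many are then needed*. For Standpoint EL with rigid roles, the answers are as follows.

- Satisfiability is PSpace-complete, whereas finite satisfiability is 2ExpTime-complete (Theorems 2 and 10).
- If a finite number of precisifications suffices, then a triply exponential number does, and this can be necessary (Theorems 6 and 11).
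- For a fixed ontology, finite satisfiability is decidable in time polynomial in the data (Theorem 7).

The gap comes from a connection between the two extensions mentioned above. A nominal gives each precisification a store that all elements can write to and read from. Over finite models, a rigid role supplies such a store by itself.

The closest result for arbitrary models is the PSpace-completeness of Prob-EL with probabilistic roles [Gutiérrez-Basulto et al., 2011]. Theorem 2 is its standpoint counterpart, and we prove it mainly to establish the gap. Artale, Lutz and Toman [2007] showed 2ExpTime-completeness, over arbitrary models, for the far richer combination of S5 and ALCQI with rigid roles. From them we take the idea of using separate worlds to compare distant tape cells. Among standpoint logics, sentential fragments need only linearly many precisifications [Gómez Álvarez, Rudolph and Strass, 2022]. The monodic extension of two-variable counting logic is NExpTime-complete, but becomes undecidable with a rigid binary predicate [Gómez Álvarez and Rudolph, 2025].

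In classical DLs, the finite model property is typically lost through inverse roles and counting, and the complexity typically stays the same. This is so for ALCQI [Lutz, Sattler and Tendera, 2005] and its Horn fragment [Ibáñez-García, Lutz and Schneider, 2014]. Our Lemma 8 is a relative of the cycle reversion used in the latter work, but needs neither feature. Our upper bound rests on the population games of Bertrand et al. [2019], which have recently also been used to decide the existence of finite models in depth-one HyperLTL [arXiv:2612.18053].

Section 2 fixes the logic, Section 3 treats arbitrary models, and Section 4 gives the algorithms for finite ones. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Syntax, Semantics, and Normalisation

### Syntax

A vocabulary consists of concept, role, individual and standpoint names, including the universal standpoint ∗. Some role names are designated as *rigid*. Concepts are given by

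C ::= ⊤ | ⊥ | A | C ⊓ C | ∃R.C | ◇ₛC | □ₛC.

A knowledge base (KB) 𝒦 consists of

- an SBox of sharpening statements s ≼ s′,
- a TBox of concept inclusions ⊙ₛ[C ⊑ D], and
- an ABox of assertions ⊙ₛ[C(a)] and ⊙ₛ[R(a,b)],

where ⊙ is □ or ◇. We omit a leading □∗ and write ‖𝒦‖ for the size of 𝒦. The logic is called SELʳ. We also write ≼ for the least preorder on the standpoints of 𝒦 that contains the SBox and has ∗ on top.

### Semantics

A structure ⟨Δ, Π, σ, γ⟩ has a nonempty domain Δ, a set Π of precisifications, and nonempty sets σ(s) ⊆ Π with σ(∗) = Π. Each γ(π) is an ordinary interpretation over Δ. Individual names and rigid role names have the same value in all γ(π).

An element satisfies ◇ₛC (□ₛC) if it satisfies C in some (every) π ∈ σ(s). Modalised axioms are read in the same way, and s ≼ s′ means σ(s) ⊆ σ(s′).

The logic SALCIOʳ additionally has negation, nominals {a} and inverse roles R⁻, where R⁻ is rigid if R is. It also allows standpoints other than ∗ to be empty. It contains SELʳ, since ⊤ ⊑ ◇ₛ⊤ expresses nonemptiness.

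**Definition 1 (Diversity).** The *diversity* of a satisfiable KB is the least cardinality of Π among its models. A KB is *finitely satisfiable* if it has a model with finite Π.

Requiring a finite domain instead gives the same notion (Lemma 3). The reductions from axiom entailment to unsatisfiability by Gómez Álvarez, Rudolph and Strass [2023] only interpret fresh names, so they also apply to finite models. We therefore treat satisfiability only.

### Normalisation

**Definition 2 (Normal Form).** An SELʳ KB is in *normal form* if its ABox is empty and, apart from one axiom F ⊑ ⊥ for a concept name F, its inclusions have the following shapes for concept names A, Aᵢ, B:

- (N1) □ₛ[A₁ ⊓ … ⊓ Aₙ ⊑ B] with n ≥ 0,
- (N2) A ⊑ ∃R.B,
- (N3) ∃R.A ⊑ B,
- (N4) A ⊑ ◇ₛB,
- (N5) ◇ₛA ⊑ B,
- (N6) □ₛA ⊑ B.

It must contain ◇∗F ⊑ F, the axioms ∃R.F ⊑ F for all its roles, and ⊤ ⊑ E for a concept name E.

**Lemma 1.** *Every SELʳ KB can be transformed in polynomial time into an equisatisfiable one in normal form.*

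*Proof.* Replace each axiom ◇ₛ[β] by v ≼ s and □ᵥ[β], with v fresh. Name every subconcept, using E for ⊤ and F for ⊥, and add both inclusions of each definition. Replace each resulting A ⊑ □ₛB by ◇∗A ⊑ A′ and □ₛ[A′ ⊑ B], with A′ fresh.

To remove the ABox, introduce copies Aᵃ and Rᵃ of all names for each individual a, with Rᵃ rigid iff R is. Then proceed as follows.

- Copy each axiom (N1)–(N6), putting the superscript a on all concept and role names except fillers of existential restrictions. Add Fᵃ ⊑ F.
- Replace □ₛ[A(a)] by □ₛ[⊤ ⊑ Aᵃ].
- Replace □ₛ[R(a,b)] by the axioms □ᵤ[Aᵇ ⊑ Bᵃ] for all original axioms ∃R.A ⊑ B. Here u = ∗ if R is rigid, and u = s otherwise.

Given a model of the old KB, in each precisification let Aᵃ be Δ if a satisfies A, and empty otherwise. Let Rᵃ link every element to the R-successors of a. This satisfies the new KB.

Conversely, fix an element δ in a model of the new KB and add a new element for each a. It satisfies A wherever δ satisfies Aᵃ, and its R-successors are the Rᵃ-successors of δ. Also add the asserted edges, in all precisifications if the role is rigid. Old elements gain no successors, and the new axioms ensure that the new elements satisfy the old KB.

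Finally, the required axioms for F follow from F ⊑ ⊥ and can be added. ∎

## 3 A Saturation Algorithm for Arbitrary Models

Let 𝒦 be in normal form. A *kind* is a pair k = (B,s) of a concept name and a standpoint. An element *has kind* k if it satisfies ◇ₛB. The algorithm fills an initially empty table with sets g(k,u) and h(k) of concept names, and with links k →_R k′ for rigid R. It maintains the following invariants for every model.

- Elements of kind k satisfy g(k,u) in all π ∈ σ(u).
- An element satisfying B in π ∈ σ(s) satisfies h(B,s) in π.
- If k →_R k′, every element of kind k has an R-successor of kind k′.

### The Algorithm

For a set X of concept names, let Xᴿ = {B | ∃R.A ⊑ B is in 𝒦 and A ∈ X}. Let clᵤ(X) be the least superset Y of X that is closed under the axioms (N1) with u ≼ s, and that includes h(B,u)ᴿ whenever A ∈ Y and A ⊑ ∃R.B is in 𝒦.

The current table determines the least families V(k,u) such that:

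- (V1) clᵤ(g(k,u)) ∈ V(k,u), and h(k) ∈ V(k,s) for k = (B,s).
- (V2) If A ∈ X ∈ V(k,u) and A ⊑ ◇ᵥB is in 𝒦, then clᵥ(g(k,v) ∪ {B}) ∈ V(k,v).
- (V3) If X ∈ V(k′,u) and k →_R k′, then clᵤ(g(k,u) ∪ Xᴿ) ∈ V(k,u).

These families are never stored. The table is updated by the following rules until nothing changes.

- (T1) For k = (B,s), add clₛ(g(k,s) ∪ {B}) to h(k).
- (T2) Add clᵤ(g(k,u)) to g(k,u), and also g(k′,u)ᴿ whenever k →_R k′.
- (T3) If A ∈ X ∈ V(k,u) and A ⊑ ∃R.B is in 𝒦 with R rigid, add k →_R (B,u).
- (T4) If A ∈ X ∈ V(k,u), u ≼ s and ◇ₛA ⊑ B is in 𝒦, add B to g(k,v) for all v.
- (T5) If A ∈ g(k,s) and □ₛA ⊑ B is in 𝒦, add B to g(k,v) for all v.

The answer is "unsatisfiable" iff F ∈ g((E,∗),∗).

### Complexity and Correctness

**Theorem 2.** *Satisfiability of SELʳ KBs is PSpace-complete.*

*Proof. Space.* The table has polynomial size and only grows. Each of (V1)–(V3) has at most one premise about V. Membership in V is thus reachability in a graph whose vertices have polynomial size, which is decidable in PSpace.

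*Soundness.* By the invariants, an element satisfying X in π ∈ σ(u) satisfies clᵤ(X) there. By induction on (V1)–(V3), every element of kind k satisfies each X ∈ V(k,u) in some π ∈ σ(u). Here (V1) uses nonemptiness of standpoints and (V3) uses rigidity. Hence (T1)–(T5) preserve the invariants. As every element has kind (E,∗), the answer "unsatisfiable" is correct.

*Completeness.* For the final table, each member of V(k,u) is closed under clᵤ and includes g(k,u), which is itself a member.

Let Π consist of all pairs (u,i) of a standpoint and a natural number, with (u,i) ∈ σ(s) iff u ≼ s. The elements are the pairs (k,f) where F ∉ g(k,∗) and, for each u, the sequence f(u,0), f(u,1), … ranges over V(k,u) and takes each value infinitely often. There is such an element for k = (E,∗).

Let (k,f) satisfy A in π iff A ∈ f(π). Put an R-edge from (k,f) to (k′,f′) in π iff f′(π)ᴿ ⊆ f(π). For rigid R, require this inclusion in all precisifications.

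Axioms (N1) and (N3) hold by construction. Axioms (N4), (N5) and (N6) hold by (V2), (T4) and (T5), respectively. By (T4), a name F in any member of any V(k,u) lies in all g(k,v), so F is empty.

For (N2), let A ∈ f(π) with π = (u,i), and put k′ = (B,u). Closure gives h(k′)ᴿ ⊆ f(π). Hence F ∉ h(k′), and so F ∉ g(k′,∗). Set f′(π) = h(k′), which contains B. If R is not rigid, any extension of f′ to an element (k′,f′) is a witness.

If R is rigid, then k →_R k′ by (T3). By (V3), for every v and X ∈ V(k′,v) there are infinitely many (v,j) with Xᴿ ⊆ f(v,j). Choose pairwise disjoint infinite subsets of these finitely many sets, avoiding π, and let f′ take the value X on the respective subset. At all remaining (v,j), set f′(v,j) = g(k′,v). By (T2), the element (k′,f′) is a witness.

*Hardness.* Take a deterministic machine that uses cells 1,…,p between two end markers #. Let w₁…wₚ be its initial configuration and next(a,b,c) its local update function. For 1 ≤ i ≤ p, use the axioms

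- ⊤ ⊑ A_{0,#} ⊓ A_{p+1,#} ⊓ ∃R.⊤ ⊓ ◇∗(A_{1,w₁} ⊓ … ⊓ A_{p,wₚ}),
- ∃R.(A_{i−1,a} ⊓ A_{i,b} ⊓ A_{i+1,c}) ⊑ A_{i,next(a,b,c)},
- A_{i,a} ⊑ ⊥ for accepting symbols a,

with R rigid. If the machine accepts after t steps, take an R-path of length t and a precisification in which its last element carries the initial configuration. Its first element then satisfies ⊥. Otherwise there is a model with Δ = Π = ℕ and R the successor relation, where in precisification j the element j−t carries the t-th configuration. ∎

## 4 Algorithms for Finite Models

The model just built splits infinite sets of precisifications at every step. With finitely many, the supply may run out, and we use a game to decide whether it must.

Let 𝒦 be an SALCIOʳ KB. Rewrite C(a) as {a} ⊑ C and R(a,b) as {a} ⊑ ∃R.{b}. Express the concepts □ₛC and ⊥ through negation. Replace ◇ₛ[C ⊑ D] by v ≼ s, ⊤ ⊑ ◇ᵥ⊤ and □ᵥ[C ⊑ D], with v fresh. None of this affects which sets Δ and Π carry a model. We may assume that some nominal occurs. Let Sub be the set of subconcepts of 𝒦.

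### Quasi-Models

We use a variant of the quasi-model technique [Wolter and Zakharyaschev, 1998]. A *type* is a subset of Sub that respects ⊤, ¬ and ⊓. For a possibly inverse role R, write t ⇝_R t′ if

- C ∈ t′ implies ∃R.C ∈ t, for all ∃R.C ∈ Sub, and
- C ∈ t implies ∃R⁻.C ∈ t′, for all ∃R⁻.C ∈ Sub.

**Definition 3 (Cell).** A *cell* is a triple (U,τ,t). Here U is a ≼-upward closed set of standpoints containing ∗, the map τ assigns to each individual a a type containing {a}, and t is a type. Each type t′ among t and the values of τ must satisfy:

1. if s ∈ U, □ₛ[C ⊑ D] is in 𝒦 and C ∈ t′, then D ∈ t′;
2. if s ∈ U, ◇ₛC ∈ Sub and C ∈ t′, then ◇ₛC ∈ t′;
3. if {a} ∈ t′, then t′ = τ(a).

The pair (U,τ) is the *sort* of the cell.

**Definition 4 (Column, Quasi-Model).** A *frame* is a nonempty set Π with a sort (U_π,τ_π) for each π. A *column* is a function f on Π such that every (U_π,τ_π,f(π)) is a cell. It is *coherent* if

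- (C1) each concept ◇ₛC or {a} lies in all f(π) or in none, and
- (C2) if ◇ₛC ∈ f(π), then C ∈ f(π′) for some π′ with s ∈ U_π′.

A *demand* of f is a pair (π,∃R.C) with ∃R.C ∈ f(π). A column f′ *witnesses* it if C ∈ f′(π) and f(π) ⇝_R f′(π). If R is rigid, we also require f(π′) ⇝_R f′(π′) for all π′.

A *quasi-model* is a set of coherent columns that contains a witness for each demand of each member, and contains the column f_a: π ↦ τ_π(a) for each individual a.

**Lemma 3.** *𝒦 has a model with precisifications Π iff some frame on Π has a quasi-model. If Π is finite, the model can be chosen with finite domain. Conversely, a KB that has a model with finite domain is finitely satisfiable.*

*Proof.* In a model, each element δ and precisification π determine a cell: the standpoints containing π, the types of the individuals in π, and the type of δ in π. The resulting columns form a quasi-model.

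Conversely, take a quasi-model as the domain, put σ(s) = {π | s ∈ U_π}, and interpret a as f_a. Let f satisfy A in π iff A ∈ f(π). Put an R-edge from f to f′ in π iff f(π) ⇝_R f′(π), requiring this in all precisifications if R is rigid.

By induction, f satisfies C ∈ Sub in π iff C ∈ f(π). Nominals use (C1) and condition 3. Diamonds use (C1), (C2) and condition 2. Existential restrictions use witnesses and the definition of ⇝_R. Condition 1 now gives the TBox. If Π is finite, so is the set of columns.

Finally, a finite domain allows only finitely many combinations of standpoint memberships and interpretations of the names in 𝒦. It suffices to keep one precisification for each combination that occurs. ∎

### The Game

Consider a complete nondeterministic finite automaton with state set Q, an initial state and a target state. In the *m-population game*, m tokens start in the initial state. In each round, Controller sees the position and picks a letter. His opponent, Agents, then moves every token along a transition for that letter. Controller wins if at some point all tokens are in the target state.

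**Theorem 4** [Bertrand et al., 2019, Theorems 2.5 and 2.7]**.** *Whether Controller wins the m-population game for all m is decidable in time exponential in the size of the automaton. If he does not, he fails for some m ≤ 2^(2^O(|Q|⁴)).*

Tokens will represent precisifications. Since they move independently, the automaton cannot force them to agree as (C1) demands. We instead let Controller set dissenting tokens aside and return to them later, adapting a restart device of Bertrand et al.

If there is no cell, 𝒦 is unsatisfiable. Otherwise the states are *idle* (initial), *done* (target), *lost*, and the *active* states (c,z), where c = (U,τ,t) is a cell and z ∈ {0,+,−} is a mark. The letters are listed below. Tokens not mentioned stay where they are, so *done* and *lost* are never left.

- **start.** Every idle or active token moves to any state (c,0).
- **go(a).** Every active token replaces t by τ(a) and takes mark 0.
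- **split(D)**, for D ∈ Sub of the form ◇ₛC or {a}. Active tokens with D ∉ t become idle.
- **test(◇ₛC)**, for ◇ₛC ∈ Sub. Active tokens with s ∈ U and C ∈ t become lost. Other active tokens with ◇ₛC ∈ t become done.
- **step(c₀,∃R.C)**, for a cell c₀ whose type contains ∃R.C. Each active token either *advances* or *leaves*.
  - To advance, it moves to a cell (U,τ,t′) of the same sort, subject to t ⇝_R t′ if R is rigid. If its old cell was not c₀, its new mark is 0. Otherwise the mark is + if C ∈ t′ and t ⇝_R t′, and − if not.
  - A token that leaves becomes done if its cell was c₀, and idle otherwise.
- **check.** Tokens marked + become lost, and tokens marked − become done.

**Lemma 5.** *Let m ≥ 1.*

*(a) If 𝒦 has a model with m precisifications, Agents wins the m-population game.*

*(b) If 𝒦 has no model with at most m precisifications, Controller wins it.*

*Proof.* (a) Identify tokens with precisifications. Agents ensures that one of the following always holds:

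- some token is lost;
- all tokens are idle;
- all tokens are active and occupy the cells of one element δ, and some token is marked + if any is marked −.

In none of these cases are all tokens done. On start, she picks any element. The other letters only matter in the third case.

The letter go(a) leads to the element a. A split makes all tokens idle or none. A test or check either moves no token or makes one lost. On step(c₀,∃R.C), all tokens leave if none is at c₀. Otherwise she picks a token π at c₀ and an R-successor δ′ of δ that satisfies C in π. All tokens advance to the cells of δ′. This is legal, and π is marked +.

(b) We claim that, whenever the set Π of active tokens is nonempty, Controller can make a further token done without any token becoming lost. Playing start and applying the claim at most m times then wins the game.

We use induction on |Π|. The sorts of the active tokens form a frame, which has no quasi-model by Lemma 3. Give incoherent columns rank 0. Give a column not yet ranked the rank i+1 if it has a demand all of whose witnesses have rank at most i. As there are finitely many columns, those that stay unranked are coherent and have unranked witnesses for all their demands. Hence some f_a is ranked.

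Controller plays go(a). While the active tokens form a ranked column f, he continues as follows.

- If f violates (C1) for D, he plays split(D). A nonempty proper subset of Π stays active, and the induction hypothesis applies.
- If f violates (C2) for ◇ₛC, then test(◇ₛC) achieves the claim.
- Otherwise he takes a demand (π,∃R.C) that determines the rank of f and plays step(c₀,∃R.C), where c₀ is the cell of π.

Consider the last case. If a token becomes done, the claim is achieved. Otherwise π stays active, so the induction hypothesis applies if any token becomes idle. We may thus assume that all tokens advance and form a column f′.

If no token is marked +, then π is marked −, and check achieves the claim. If some π′ is marked +, then π′ was also at c₀. Exchanging π and π′ preserves the frame and f, and turns f′ into a witness for the demand. Ranks are invariant under permutations that preserve the frame, so f′ has smaller rank than f. This can happen only finitely often. ∎

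Write exp₃(n) for 2^(2^(2^n)).

**Theorem 6.** *Finite satisfiability of SALCIOʳ KBs is in 2ExpTime. Every finitely satisfiable such KB 𝒦 has diversity at most exp₃(O(‖𝒦‖²)).*

*Proof.* The automaton has size 2^O(‖𝒦‖²) and can be built in exponential time. By Lemma 5, 𝒦 is finitely satisfiable iff Controller fails for some m, and every such m bounds the diversity. Apply Theorem 4. ∎

### Tractability in the Data

**Theorem 7.** *Fix an SBox and a TBox of SELʳ. Their finite satisfiability together with a given ABox is decidable in PTime, provided that the ABox asserts only concept and role names, and that its concept, role and standpoint names occur in the fixed part.*

*Proof.* Remove diamonds in front of inclusions as in Lemma 1, and assume that there is an individual. Sub now denotes the subconcepts of the TBox, and the type of an element is the set of those it satisfies.

*Profiles.* The *profile* P of an element assigns to each standpoint u the set Pᵤ of its types in the precisifications of σ(u). Let 𝒫 be the fixed finite set of profiles that occur in finite models of the SBox and TBox.

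The product of two such models, with domain Δ × Δ′ and standpoints σ(s) × σ′(s), is again one. Indeed, by induction on concepts, the type of a pair is the intersection of the two types; the case of boxes uses nonemptiness of standpoints. So 𝒫 is closed under the operation (P ⊗ Q)ᵤ = {p ∩ q | p ∈ Pᵤ, q ∈ Qᵤ}.

*Algorithm.* We maintain a set W of *worlds*, each labelled with a standpoint, and sets X(a,w) ⊆ Sub for individuals a and worlds w, which start empty. Initially there is a world wᵤ labelled u for each standpoint u, and a world w_α labelled s for each assertion α = ◇ₛ[β].

Such an α is *in force* at w_α. An assertion □ₛ[β] is in force at the worlds with a label u ≼ s. Assertions about rigid roles are in force at all worlds.

Call Q ∈ 𝒫 *admissible* for a if, for each world w with label u, some member of Qᵤ includes X(a,w), and every member does if w = wᵤ. We reject if some individual has no admissible profile. Otherwise let Pᵃ ∈ 𝒫 be the product of 2^|Sub| copies of each profile admissible for a. Apply the following rules exhaustively, recomputing admissibility as the sets grow.

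- (D1) If A(a) is in force at w, add A to X(a,w). If R(a,b) is in force at w, C ∈ X(b,w) and ∃R.C ∈ Sub, add ∃R.C to X(a,w).
- (D2) For w with label u, replace X(a,w) by the intersection of all its supersets that belong to Qᵤ for some Q admissible for a.
- (D3) If p ∈ Pᵃᵤ, add a world w labelled u with X(a,w) = p. Do this at most once for each triple (a,u,p).

We accept if this ends without rejection. There are linearly many worlds and the sets only grow, so the time is polynomial.

*Rejection is correct.* Fix a finite model of the KB. The rules preserve the following invariant. Each world w with label u has a precisification in σ(u) in which the assertions in force at w hold and every a satisfies X(a,w). For w = wᵤ, every precisification in σ(u) has this property.

By the invariant, the actual profile of a is admissible. This justifies (D2). It also justifies (D3), because each p ∈ Pᵃᵤ is contained in a member of Qᵤ for every admissible Q. In particular, we do not reject.

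*Acceptance is correct.* On acceptance, three facts hold for every a and u:

1. X(a,w) ∈ Pᵃᵤ for all w with label u, by (D2);
2. each p ∈ Pᵃᵤ is contained in X(a,w) for some w with label u, by (D3);
3. each p ∈ Pᵃᵤ includes X(a,wᵤ), by admissibility.

For each a, take a finite model 𝔇_a of the SBox and TBox with an element δ_a of profile Pᵃ. Let n exceed the number of precisifications of every 𝔇_a. Put Π = W × {1,…,n}, with (w,i) ∈ σ(s) iff the label of w is ≼ s.

For each a and each ρ ∈ Π, choose a map φ from Π to the precisifications of 𝔇_a such that

- the pairs with label u are mapped onto the extension of u in 𝔇_a, and
- the type of δ_a in φ(w,i) is contained in X(a,w), with equality if (w,i) = ρ.

Fact 2 lets us achieve surjectivity with pairs other than ρ, and fact 1 provides exact values for all remaining pairs. Interpreting each π as φ(π) yields a copy of 𝔇_a over Π with the same types.

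Take the disjoint union of all these copies over Π and add the individuals as new elements. In (w,i), let a satisfy the concept names in X(a,w). Give it the successors of all copies of δ_a, and the asserted edges in force at w. Rigid roles remain rigid. We show by induction that a satisfies C ∈ Sub in (w,i) iff C ∈ X(a,w).

- For names this is the definition. For ⊤, ⊥ and ⊓ it follows from fact 1.
- For ∃R.C, "if" uses the copy for ρ = (w,i). "Only if" uses the containment of types and (D1).
- For ◇ₛC, "if" uses facts 1 and 2, and "only if" uses fact 1.
- For □ₛC, "if" uses fact 1. For "only if", we have C ∈ X(a,wₛ), so δ_a satisfies □ₛC by fact 3, and fact 1 applies.

By fact 1 and (D1), we have a finite model of the KB. ∎

## 5 The Price of Finiteness

Our lower bounds use TBoxes whose only role name is a rigid R and whose only standpoint is ∗. We write □ and ◇ for □∗ and ◇∗.

### Global Flags

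Call a concept name G a *flag* if the TBox contains ∃R.G ⊑ G. Call it *global* in a structure if, in each precisification, its extension is empty or the whole domain.

**Lemma 8.** *If an SELʳ TBox of the above form has a model with a finite set Π of precisifications, then it has a model with the same Π in which all flags are global.*

*Proof.* By Lemma 3, we may assume that the domain is finite. The graph of R then has a strongly connected component that no edge leaves. By rigidity, it is such a component in every precisification. Restricting the domain to it preserves all concept memberships, so the restriction is a model. A flag that holds somewhere in the component propagates backwards along R to all of it. ∎

In EL, information only flows from an element to its predecessors. Global flags let it flow in the other direction too.

### Encoding Computation Trees

Fix an alternating Turing machine that works in exponential space and halts on all branches. Every non-halting configuration has two successors, numbered 0 and 1, which may coincide.

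On input w, configurations are words of length N = 2^ℓ, with ℓ ≥ 1 polynomial in |w|. Exactly one symbol records the state and the head, and the last symbol is the only occurrence of #. We call the head symbol halting, accepting, universal or existential according to its state.

Write the configurations of a branch one after another, preceded by #. There are local functions next₀ and next₁ such that the symbol at position p within a c-successor is next_c applied to the symbols at positions p−N−1, p−N and p−N+1.

Define a finite tree as follows. The root has symbol #, and below it hangs a path spelling the initial configuration. Below the final # of each non-halting configuration hang two paths spelling its successors. The path of a halting configuration is cut off after its head symbol. We call these paths *blocks*. The nodes of a block have the *tag* ι if it is initial, and the tag c ∈ {0,1} if it is a c-successor.

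We now define a TBox 𝒯_w. It uses the names Rt for the root, Nr for the other nodes, L_c for tags and S_a for symbols. The first axioms generate the tree:

(1) ⊤ ⊑ ∃R.□Rt and Rt ⊑ S_# ⊓ ∃R.□(Nr ⊓ L_ι),

(2) S_a ⊓ L_c ⊑ ∃R.□(Nr ⊓ L_c), for all tags c and all non-halting a ≠ #,

(3) S_# ⊓ Nr ⊑ ∃R.□(Nr ⊓ L_c), for c ∈ {0,1}.

Next, every element starts a counter in some precisification. The name B_{j,b}, for 0 ≤ j ≤ ℓ, says that bit j has value b. For 0 ≤ v < 2N, let Cnt[v] be the conjunction describing the bits of v.

(4) ⊤ ⊑ ◇Cnt[0],

(5) ∃R.(Nr ⊓ B_{0,1} ⊓ … ⊓ B_{j−1,1} ⊓ B_{j,0}) ⊑ B_{0,0} ⊓ … ⊓ B_{j−1,0} ⊓ B_{j,1},

(6) ∃R.(Nr ⊓ B_{j,0} ⊓ B_{k,b}) ⊑ B_{k,b}, for j < k.

These imply ∃R.(Nr ⊓ Cnt[v]) ⊑ Cnt[v+1] for v < 2N−1. Ancestors at the relevant distances report through flags:

(7) Cnt[N−i] ⊓ S_a ⊑ G_{i,a}, for i ∈ {−1,0,1},

(8) Cnt[v] ⊓ Rt ⊑ H_a, if 1 ≤ v ≤ N and the v-th symbol of the initial configuration is a,

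(9) ∃R.G ⊑ G, for each G among the G_{i,a} and H_a.

Family (8) has an equivalent form of polynomial size. The initial configuration consists of O(|w|+1) constant intervals, and each interval is a union of O(ℓ) sets obtained by fixing leading bits. We use one axiom for each such set.

Finally, the element that started the counter reads the flags:

(10) Cnt[0] ⊓ H_a ⊑ □S_a,

(11) Cnt[0] ⊓ L_c ⊓ G_{−1,a} ⊓ G_{0,b} ⊓ G_{1,d} ⊑ □S_{next_c(a,b,d)}, for c ∈ {0,1}.

The *intended structure* has the tree as its domain. The role R consists of the tree edges and an edge from every node to the root. The names Rt, Nr, L_c and S_a describe the tree in all precisifications. There is one precisification π_x for each node x, in which:

- the ancestor of x at distance v, for 0 ≤ v < 2N, carries exactly the bits of v, and other nodes carry no bits;
- G_{i,a} holds everywhere if x has an ancestor with symbol a at distance N−i, and nowhere otherwise;
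- H_a holds everywhere if x has tag ι and symbol a, and nowhere otherwise.

**Lemma 9.** *(a) The intended structure is a finite model of 𝒯_w.*

*(b) For every model of 𝒯_w with global flags, there is a map e from the tree to its domain that sends tree edges to R-edges, such that e(x) satisfies, in all precisifications, the names among Rt, Nr, L_c, S_a that describe x.*

*Proof.* (a) Axioms (1)–(4) and (7)–(9) hold by definition. In (5) and (6), the conjunct Nr excludes the edges to the root, so these axioms only increment the counter along tree edges. Neither applies to a successor with value 2N−1. In π_x only x satisfies Cnt[0], so (10) and (11) only require x to carry its own symbol.

(b) We define e from the root downwards. Axiom (1) supplies the image of the root. Suppose that all proper ancestors of x have been treated. Axioms (1)–(3) give the image of the parent of x an R-successor e(x) satisfying □(Nr ⊓ L_c), where c is the tag of x.

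By (4), e(x) satisfies Cnt[0] in some π. By (5) and (6), the image of the ancestor at distance v < 2N satisfies Cnt[v] in π. If c = ι, then (8) makes H_a nonempty in π, where a is the symbol of x. Otherwise (7) makes the flags for the symbols at distances N+1, N and N−1 nonempty in π. Being global, these flags hold at e(x) in π. Now (10) or (11) gives e(x) the symbol of x in all precisifications. ∎

### Hardness

**Theorem 10.** *Finite satisfiability is 2ExpTime-complete for SELʳ and for SALCIOʳ. Hardness holds for SELʳ TBoxes with a single role name, which is rigid, and no standpoint other than ∗.*

*Proof.* Theorem 6 gives membership. Alternating exponential space equals 2ExpTime [Chandra, Kozen and Stockmeyer, 1981], which is closed under complement. It therefore suffices to reduce non-acceptance. Extend 𝒯_w by the following axioms, for c ∈ {0,1}:

- S_a ⊓ ∃R.X ⊑ X, for a ≠ # and X ∈ {Acc, Acc₀, Acc₁},
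- S_# ⊓ ∃R.(L_c ⊓ Acc) ⊑ Acc_c,
- S_a ⊑ Acc, for accepting a,
- S_a ⊓ Acc₀ ⊓ Acc₁ ⊑ Acc, for universal a,
- S_a ⊓ Acc_c ⊑ Acc, for existential a,
- L_ι ⊓ Acc ⊑ ⊥.

The result is computable in polynomial time. Call a block *good* if the machine accepts from its configuration.

Suppose that w is not accepted. In all precisifications of the intended structure, let Acc hold on the good blocks, and Acc_c on the blocks that have a good c-successor. The root satisfies none of these names. Since the initial block is not good, this is a finite model.

Suppose that w is accepted and that the TBox is finitely satisfiable. Lemmas 8 and 9 provide a model and a map e. By induction from the leaves, the image of the first node of each good block satisfies Acc in all precisifications. Indeed, for each good c-successor, Acc_c arises at the final # and travels up to the head symbol. There Acc is derived, and it travels up to the first node. For the initial block, this contradicts the last axiom. ∎

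Since PSpace ⊆ ExpTime ⊊ 2ExpTime, no polynomial-time translation reduces finite to unrestricted satisfiability in SELʳ.

### Triply Exponential Diversity

**Theorem 11.** *For every n there is an SELʳ TBox of size polynomial in n whose diversity is finite and at least exp₃(n). It uses a single role name, which is rigid, and no standpoint other than ∗.*

*Proof.* Take a deterministic machine that, on input w = 1ⁿ, counts through all numbers with 2ⁿ bits and halts. Regard each of its steps as a choice between two equal successors. It makes at least 2^(2^n) steps, so the tree has at least exp₃(n) leaves. Extend 𝒯_w by

- S_a ⊑ ◇Y, for halting a,
- ∃R.(Nr ⊓ Y) ⊑ Y,
- ∃R.(L₀ ⊓ Y) ⊓ ∃R.(L₁ ⊓ Y) ⊑ ⊥.

The intended structure becomes a model if, in π_x, the name Y holds exactly at x and its ancestors. So the diversity is finite.

Now take any model with finite Π. By Lemma 8, we can make the flags global without changing Π, and Lemma 9 provides e. For each leaf x, choose a precisification in which e(x) satisfies Y.

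Suppose that two leaves receive the same π. Then Y holds in π at the images of all their ancestors. Their last common ancestor has two children, tagged 0 and 1, whose images both satisfy Y in π. Its own image thus violates the last axiom. Hence Π has at least as many members as the tree has leaves. ∎

## 6 Conclusion and Future Work

In Standpoint EL with rigid roles, reading standpoints as finite sets is a substantial modelling decision. It raises the complexity of satisfiability from PSpace to 2ExpTime, and the smallest finite models can have triply exponentially many precisifications. Under this reading, one rigid role is already as costly as the combination of rigid roles, negation, inverses, nominals and empty standpoints. For a fixed SELʳ ontology, reasoning over data nevertheless stays tractable.

We have not determined the size of the smallest finite *domains*, for which Lemma 3 and Theorem 6 give only a fourfold exponential bound. It would also be natural to declare only some standpoints finite, so that a committee and a vague term can be modelled in the same knowledge base.
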